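# How Many Patients per Provider? Sharp Limits for Estimating the Dispersion in Quasi-Likelihood

Claude

*Autonomous unpublished manuscript*

**Keywords:** dispersion | fixed effects | fusion penalty | incidental parameters | minimax lower bound | quasi-likelihood

## ABSTRACT

Quasi-likelihood models for health care providers contain a dispersion parameter that must be estimated alongside many provider effects. We determine how many patients per provider this requires. There are $m$ providers with $n$ patients each, outcomes are independent and nonnegative with bounded fourth moments, covariates are bounded and continuous, and parameters lie in compact sets. For an analytic variance function, with zero regression coefficients admissible, some fixed $n$ permits uniformly consistent estimation if and only if the variance function is algebraic. For the log link, a known power variance $\mu^\xi$, and a coefficient vector bounded away from zero, the answer depends on the arithmetic of $\xi$. If $\xi=r/q$ in lowest terms, exactly $1+\max(q,\lfloor r/2\rfloor)$ patients are needed. For almost every $\xi$, if $N=mn$ and $n\sim\tau\sqrt{\log N/\log\log N}$, the minimax error is $N^{-\min(\tau^2,1)/2+o(1)}$. To attain the rate $m^{-1/2}$ uniformly over $\xi\in[1,2]$, a size of order $\log m$ is necessary and sufficient. The lower bounds persist when providers form large, separated groups, so they limit any extension of the oracle property of fusion-penalized clustering to the dispersion.

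## 1 | Introduction

A comparison of hospitals or transplant centers must separate differences between providers from chance variation among patients. For costs and event counts, that variation is often described by a quasi-likelihood model (Wedderburn 1974), in which an outcome with mean $\mu$ has variance $\phi V(\mu)$ and an otherwise unknown distribution. Power functions $V(\mu)=\mu^\xi$ are a common choice for health outcomes (Basu and Rathouz 2005).

Building on Ma and Huang (2017), Liu et al. (2024) clustered providers by adding a pairwise fusion penalty to the quasi-likelihood. They showed that the oracle estimator, which uses the true groups, is a local minimizer of their criterion with probability tending to one. Their conditions place no lower limit on provider size. Their weights and asymptotic variances depend on $\phi$, which they estimate by a Pearson statistic, but their theory does not cover this step. With a bounded number of known groups, $\phi$ is estimable at the rate $N^{-1/2}$. We ask when any method can match this without knowing the groups.

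The question extends that of Neyman and Scott (1948), where the variance is constant and two observations per unit suffice. When the variance depends on the mean, substituting estimated means generally leaves a bias (Raab 1981; Carroll and Wang 2008). The closest work is that of Wang, Ma, and Carroll (2009), who gave consistent estimators for quadratic variance models with few replicates. In panel data, Chamberlain (2010), Bonhomme (2012), and Davezies, D'Haultfœuille, and Mugnier (2023) studied when unit effects can be eliminated exactly. When they cannot, higher-order corrections reduce the bias (Dhaene and Weidner 2023), and Beyhum et al. (2026) obtained exponentially small bias for average effects. These panel results start from a parametric likelihood. We know of no earlier characterization of the provider size needed under a mean-variance model.

In this paper, we give matching lower and upper bounds on that size. Every rational power admits root-$m$ estimation from an explicit fixed size onward, and no irrational power does. For almost every power, the error that remains with infinitely many providers is $\exp\{-(1+o(1))n^2\log n\}$, provided that the covariates have an effect. This is much smaller than exponential in $n$, and it yields a threshold with a sharp constant.

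Several tools come from earlier work. Estimating moments by products of independent observations goes back to Halmos (1946), and we fit a mixing distribution to such moments as in Tian, Kong, and Valiant (2017) and Wu and Yang (2020). Absorbing a change of parameter into mixing weights is the device of Chamberlain (2010). The order $n^2\log n$, and product estimates like our Lemma A.3, appear in the polynomial inequalities of Coman and Poletsky (2010). The main new steps are a stability inequality for the dispersion (Lemma A.4) and the use of case-mix variation to estimate almost all the moments that the lower bound has to match.

Section 2 describes the model and an estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 | Model and Estimation

### 2.1 | Model

Patient $j=1,\dots,n$ of provider $i=1,\dots,m$ has outcome $y_{ij}$ and covariates $\mathbf x_{ij}\in\mathbb R^p$. Take $m\ge2$ and put $N=mn$. Given the covariates and the provider effects $a_i$,
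$$E(y_{ij})=\mu_{ij},\qquad \operatorname{var}(y_{ij})=\phi V(\mu_{ij}),\qquad g(\mu_{ij})=a_i+\mathbf x_{ij}^\top\boldsymbol\beta, \tag{2.1}$$
where $g$ and $V$ are known. The unknown parameters lie in known sets: $a_i\in\mathcal A$, $\boldsymbol\beta\in\mathcal B$, and $\phi\in\Phi$.

The *power model* has $g=\log$ and $V(\mu)=\mu^\xi$ with $\xi>0$ known. In that model we write $u_i=e^{a_i}$ and $v_i=\phi u_i^\xi$. For a measure $\pi$ on $\mathcal U=\{e^a:a\in\mathcal A\}$ and an integer $d\ge0$, let
$$L_\pi(t)=\int u^t\,d\pi(u),\qquad T_d=\{(k,l)\in\mathbb Z_{\ge0}^2:k+2l\le d\}.$$

### 2.2 | Estimation Procedure

Consider the power model with $n\ge2$. The coefficients can be estimated without the provider effects by the conditional Poisson criterion (Wooldridge 1999):
$$\widehat{\boldsymbol\beta}\in\arg\min_{\mathbf b\in\mathcal B}\sum_{i\le m/2}\Big\{(y_{i1}+y_{i2})\log\big(e^{\mathbf x_{i1}^\top\mathbf b}+e^{\mathbf x_{i2}^\top\mathbf b}\big)-y_{i1}\mathbf x_{i1}^\top\mathbf b-y_{i2}\mathbf x_{i2}^\top\mathbf b\Big\}. \tag{2.2}$$
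For a provider $i>m/2$, drop the index $i$ and set
$$z_j=y_je^{-\mathbf x_j^\top\widehat{\boldsymbol\beta}},\qquad \kappa_j=e^{(\xi-2)\mathbf x_j^\top\widehat{\boldsymbol\beta}}.$$
Given the covariates, the effects, and the outcomes used in (2.2),
$$E z_j=u+O(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|),\qquad E z_j^2=u^2+\kappa_jv+O(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|). \tag{2.3}$$

When the $\kappa_j$ are distinct, they separate $u^2$ from $v$. For $(k,l)\in T_{2n-1}$, write $k=2k_1+k_0$ with $k_0\in\{0,1\}$, put $s=k_1+l+1\le n$, and define
$$H_{kl}=\sum_{j=1}^{s}(-\kappa_j)^{k_1}z_j^{k_0}\prod_{j'\le s,\ j'\ne j}\frac{z_{j'}^2}{\kappa_{j'}-\kappa_j}. \tag{2.4}$$
When $\widehat{\boldsymbol\beta}=\boldsymbol\beta$, this statistic has mean $u^kv^l=\phi^lu^{k+l\xi}$. Thus $n$ patients supply $n(n+1)$ moments.

**ALGORITHM 1** | Moment estimator of the dispersion, for $\xi\ne2$.

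1. Compute $\widehat{\boldsymbol\beta}$ from (2.2).
2. Let $S$ contain the providers $i>m/2$ with $\min_{j\ne j'}|(\mathbf x_{ij}-\mathbf x_{ij'})^\top\widehat{\boldsymbol\beta}|\ge c_0n^{-2}$, where $c_0>0$ is a small constant. If $S$ is empty, return any point of $\Phi$.
3. For $(k,l)\in T_{2n-1}$, let $\widehat M_{kl}$ be the average of $H_{kl}$ over $S$.
4. Return the smallest minimizer $\widehat\phi$ over $\phi\in\Phi$ of
$$\min_\pi\max_{(k,l)\in T_{2n-1}}\big|\widehat M_{kl}-\phi^lL_\pi(k+l\xi)\big|,$$
where $\pi$ ranges over probability measures on $\mathcal U$.

## 3 | Theoretical Properties

We work throughout under the following conditions.

(C1) The $\mathbf x_{ij}$ are independent and identically distributed, with a bounded density on the closed unit ball. The set $\mathcal B$ is compact and convex. The sets $\mathcal A$ and $\Phi\subset(0,\infty)$ are compact intervals of positive length. The effects may be random and may depend on the covariates in any way.

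(C2) Given all covariates and effects, the outcomes are independent and nonnegative, satisfy (2.1), and have $E y_{ij}^4\le B^4$.

(C3) The inverse link is continuous and strictly increasing. The interval $J$ of attainable means lies in $(0,B)$. The function $V$ is positive and real analytic on a neighborhood of $J$, and $\phi V(\mu)<\mu(B-\mu)$ on $\Phi\times J$.

Arbitrary dependence in (C1) is the usual fixed effects assumption. The last inequality in (C3) holds once $B$ is large. Define the minimax risk
$$R_{m,n}=\inf_{\widehat\phi}\sup E|\widehat\phi-\phi|,$$
where the supremum is over all parameters, effects, and outcome distributions allowed by (C1) and (C2). Positive constants $c$ and $C$ may depend on the quantities fixed in (C1)–(C3). They never depend on $m$, and they depend on $n$ only where $n$ is held fixed.

Call $V$ *algebraic* if $P(\mu,V(\mu))=0$ on $J$ for some nonzero polynomial $P$.

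**Theorem 3.1.** *Suppose that $\mathbf 0\in\mathcal B$. If $V$ is algebraic, there is a fixed $n$ for which $R_{m,n}\to0$ as $m\to\infty$. Otherwise, $\inf_mR_{m,n}>0$ for every $n$.*

For rational powers, the required size can be found exactly.

**Theorem 3.2.** *In the power model, let $\xi=r/q$ in lowest terms, and put*
$$n^*=\begin{cases}1+\max(q,\lfloor r/2\rfloor),&\mathbf 0\notin\mathcal B,\\ \max(2q,r),&\mathbf 0\in\mathcal B.\end{cases}$$
*For fixed $n\ge n^*$, we have $cm^{-1/2}\le R_{m,n}\le Cm^{-1/2}$. For $n<n^*$, we have $\inf_mR_{m,n}>0$.*

One additional patient therefore turns an unidentified parameter into one estimable at the parametric rate. When $\max(2q,r)$ is large, variation in patient risk roughly halves the required size.

Our main result concerns irrational powers. Let $\langle t\rangle$ be the distance from $t$ to the nearest integer, and put
$$Q_n=\prod_{j=1}^n\langle j\xi\rangle^{-2}.$$

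**Theorem 3.3.** *In the power model, let $\xi$ be irrational and $\mathbf 0\notin\mathcal B$. For all $m,n\ge2$,*
$$\max\Big\{cN^{-1/2},\ e^{-Cn^2}Q_n^{-1}n^{-n^2}\Big\}\le R_{m,n}\le e^{Cn^2}\Big(Q_nm^{-1/2}+n^{-n^2}\Big).$$
*Algorithm 1 attains the upper bound. The lower bound holds for every $\mathcal B$.*

For almost every $\xi$, and indeed for every irrational that is not a Liouville number, $\langle j\xi\rangle\ge cj^{-C}$. Then $\log Q_n=O(n\log n)$, and the next result applies.

**Corollary 3.1.** *In the setting of Theorem 3.3, suppose that $\log Q_n=o(n^2\log n)$ as $n\to\infty$. If $N\to\infty$ and*
$$\frac{n}{\sqrt{\log N/\log\log N}}\longrightarrow\tau\in[0,\infty],$$
*then*
$$R_{m,n}=N^{-\min(\tau^2,1)/2+o(1)}.$$

The oracle exponent $1/2$ is thus attained exactly when $\tau\ge1$. Powers very close to a simple fraction are harder than both the fraction itself and a typical power.

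**Theorem 3.4.** *In the power model, suppose that (C3) holds for every $\xi\in[1,2]$. There are constants $C$ and $\rho<1$, not depending on $\xi$, such that the following hold for all $\xi\in[1,2]$ and $m,n\ge2$.*

*(a) $R_{m,n}\le C(m^{-1/2}+\rho^n)$.*

*(b) If a fraction $r/q\in[1,2]$ satisfies $|\xi-r/q|\le m^{-1/4}$, then $R_{m,n}\ge|\xi-r/q|\,(2q)^{-Cnq}$.*

Taking $\xi=1+m^{-1/4}$ in (b) gives $R_{m,n}\ge2^{-Cn}m^{-1/4}$. Together with (a), this shows that a provider size of order $\log m$ is necessary and sufficient for the rate $m^{-1/2}$ to hold uniformly over $\xi\in[1,2]$.

Finally, assuming a group structure does not remove these limits.

**Corollary 3.2.** *Let $n$, and $q$ in Theorem 3.4, be at most a fixed power of $\log m$. For large $m$, each lower bound above holds, up to a constant factor, in a submodel with the following properties. Outcomes lie in $[0,B]$, $\boldsymbol\beta$ is known, and the effects take $K$ known values, each shared by at least $m/(4K)$ providers. Here $K\le(n+1)^2$, except that $K=4nq+2$ in Theorem 3.4. Distinct group effects differ by at least $c/K$.*

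These submodels meet the requirements of Liu et al. (2024, Theorems 3.1 and 3.2) on the number, sizes, and separation of the groups. There is no conflict with their theorems, because the existence of an oracle local minimizer does not tell us how to select it from the data. Stokell, Shah, and Tibshirani (2021) made the same distinction for group recovery.

## 4 | Examples

**Example 1.** Table 1 evaluates Theorem 3.2. The overdispersed Poisson model, $\xi=1$, is among the easiest cases.

**TABLE 1** | Smallest provider size permitting consistent estimation of $\phi$.

| $\xi$ | 1 | 1.5 | 1.6 | 1.67 | 2 | 3 |
|---|---|---|---|---|---|---|
| $\mathbf 0\notin\mathcal B$ | 2 | 3 | 6 | 101 | 2 | 2 |
| $\mathbf 0\in\mathcal B$ | 2 | 4 | 10 | 200 | 2 | 3 |

For instance, take $\xi=3/2$ and three patients with distinct risks. At the true $\boldsymbol\beta$, the statistic $H_{02}$ has mean $\phi^2u^3$, and $z_1z_2z_3$ has mean $u^3$. The ratio of their averages over providers with well-separated risks estimates $\phi^2$.

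**Example 2.** The arithmetic condition in Corollary 3.1 cannot be dropped. In the setting of Theorem 3.4, let $\xi\in(1,2)$ be irrational with $|\xi-r/q|\le e^{-q^4}$ for infinitely many fractions. Along these fractions, take $m=\lfloor|\xi-r/q|^{-4}\rfloor$ and $n=\lceil(\log m)^{2/3}\rceil$. Then $\tau=\infty$, but $nq\log(2q)=o(\log m)$. Theorem 3.4(b) gives $R_{m,n}\ge N^{-1/4-o(1)}$.

## 5 | Discussion

We have measured what unknown provider membership costs when the dispersion is estimated from a mean-variance model. In the power model with nonzero covariate effects, the required provider size is bounded for rational powers, asymptotic to $\sqrt{\log N/\log\log N}$ for almost all powers, and of order $\log m$ in the worst case over $[1,2]$. Since the lower bounds apply to all estimators, no change of penalty, tuning rule, or degrees of freedom can avoid them.

The results have limitations. Corollary 3.1 determines the exponent of the risk and leaves a factor $N^{o(1)}$ unresolved. Algorithm 1 serves to show that the lower bound is sharp; its constants may be large, and we have not studied it numerically. The upper bounds use independence within providers and a known variance function, whereas the lower bounds survive the removal of either assumption. Binary outcomes, for which $\phi=1$, are outside our scope.

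## Appendix: Proofs

### A.1 | Lemmas for the Power Model

**Lemma A.1.** *For $n\ge2$, $E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C/m$.*

*Proof.* The gradient $G$ of the criterion (2.2) at $\boldsymbol\beta$ is a sum of conditionally independent terms with mean zero and bounded variance. Hence $E\|G\|^2\le Cm$. On $\mathcal B$, the Hessian is at least
$$c\sum_{i\le m/2}(y_{i1}+y_{i2})(\mathbf x_{i1}-\mathbf x_{i2})(\mathbf x_{i1}-\mathbf x_{i2})^\top.$$
The conditional means of the outcomes are bounded below. Applying Chebyshev's inequality to the outcomes and then to the covariates shows that this matrix is at least $c'm\mathbf I$, except with probability $C/m$. On that event, strong convexity gives $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le2\|G\|/(c'm)$. Off it, use the boundedness of $\mathcal B$. ∎

**Lemma A.2.** *Let $\mathbf 0\notin\mathcal B$, $\xi\ne2$, and $n\ge2$. Let $\pi$ be the empirical distribution of $u_i$ over $S$, and put*
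$$\eta=\max_{(k,l)\in T_{2n-1}}|\widehat M_{kl}-\phi^lL_\pi(k+l\xi)|.$$
*For small enough $c_0$, the event $\mathcal E=\{|S|\ge m/8\}$ satisfies*
$$P(\mathcal E^c)\le Cn^4/m,\qquad E(\eta1_{\mathcal E})\le(Cn)^{2n}m^{-1/2}.$$

*Proof.* The density of $\mathbf x_{ij}^\top\boldsymbol\beta$ is bounded uniformly over $\mathcal B$. By a union bound, for small $c_0$ a provider has all its true risk scores at least $2c_0n^{-2}$ apart with probability at least $1/2$. Except with probability $C/m$, at least $m/8$ providers in the second half have this property. They all belong to $S$ if $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le c_0n^{-2}/2$. Lemma A.1 gives the first claim.

Lagrange interpolation at the points $-\kappa_1,\dots,-\kappa_s$, followed by homogenization, gives
$$U^{k_1}v^l=\sum_{j\le s}(-\kappa_j)^{k_1}\prod_{j'\le s,\ j'\ne j}\frac{U+\kappa_{j'}v}{\kappa_{j'}-\kappa_j}.$$
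For a provider in $S$, the $\kappa_j$ are at least $cn^{-2}$ apart, so the coefficients in (2.4) have absolute sum at most $(Cn)^{2n}$.

Condition on the covariates, the effects, and the first-half outcomes. By (2.3), independence, and the identity with $U=u^2$,
$$|EH_{kl}-u^kv^l|\le(Cn)^{2n}\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|,\qquad EH_{kl}^2\le(Cn)^{4n}.$$
Average over $S$, bound the maximum by the sum of its $n(n+1)$ terms, and apply Lemma A.1. ∎

**Lemma A.3.** *Let $\xi$ be irrational, $n\ge2$, and $\Lambda_d=\{k+l\xi:(k,l)\in T_d\}$. For $d\in\{2n-3,2n\}$ and every $t\in\Lambda_d$,*
$$\prod_{t'\in\Lambda_d\setminus\{t\}}|t-t'|\ge e^{-Cn^2}Q_n^{-1}n^{n^2}.$$

*Proof.* The two sets have $n(n-1)$ and $(n+1)^2$ points, respectively. Divide $\Lambda_d$ into at most $n+1$ rows according to $l$. Row $l$ has $n_l=d+1-2l$ points with unit spacing. Let $t$ lie in row $l_0$.

Order the distances from $t$ to row $l$ as $d_0\le d_1\le\cdots$. An interval of length $2d_j$ contains $j+1$ points of the row, so $d_j\ge j/2$. For $l\ne l_0$, also $d_0\ge\langle(l-l_0)\xi\rangle$, and each value of $|l-l_0|$ occurs at most twice. The product is therefore at least
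$$Q_n^{-1}\prod_l\frac{(n_l-1)!}{2^{n_l-1}}.$$
Now use $j!\ge n^je^{-n}$ and $\sum_l(n_l-1)=n^2+O(n)$. ∎

**Lemma A.4.** *Let $\xi$ be irrational and $n\ge2$. Suppose that $\phi,\widetilde\phi\in\Phi$ and that probability measures $\pi,\widetilde\pi$ on $\mathcal U$ satisfy*
$$|\phi^lL_\pi(k+l\xi)-\widetilde\phi^{\,l}L_{\widetilde\pi}(k+l\xi)|\le\eta\qquad\text{for all }(k,l)\in T_{2n-1}.$$
*Then $|\phi-\widetilde\phi|\le e^{Cn^2}(Q_n\eta+n^{-n^2})$.*

*Proof.* Write $L,\widetilde L$ for the two transforms and $M_{kl},\widetilde M_{kl}$ for the two arrays of moments. Define
$$\Delta_1(t)=L(t+1)\widetilde L(t)-L(t)\widetilde L(t+1),$$
$$\Delta_2(t)=\phi L(t+\xi)\widetilde L(t)-\widetilde\phi L(t)\widetilde L(t+\xi).$$
At $t=k+l\xi$ with $(k,l)\in T_{2n-3}$,
$$(\phi\widetilde\phi)^l\Delta_1(t)=M_{k+1,l}\widetilde M_{kl}-M_{kl}\widetilde M_{k+1,l},$$
$$(\phi\widetilde\phi)^l\Delta_2(t)=M_{k,l+1}\widetilde M_{kl}-M_{kl}\widetilde M_{k,l+1}.$$
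All indices on the right lie in $T_{2n-1}$, and the moments are at most $C^n$. Hence $|\Delta_1|,|\Delta_2|\le C^n\eta$ at the $D=n(n-1)$ points of $\Lambda_{2n-3}$.

Each $\Delta_j(t)$ is the integral of $e^{tw}$ against a signed measure of bounded total variation on a fixed compact interval. Its $D$th derivative is therefore at most $C^{D+n}$ on $[0,(2+\xi)n]$. Interpolate $\Delta_j$ at the $D$ points. Lemma A.3 and the Lagrange remainder formula give, for $0\le t\le\max(1,\xi)$,
$$|\Delta_j(t)|\le DC^n\eta\,\frac{(Cn)^{D-1}}{e^{-Cn^2}Q_n^{-1}n^{n^2}}+C^{D+n}\frac{(Cn)^D}{D!}\le e^{C'n^2}(Q_n\eta+n^{-n^2})=:\varepsilon.$$

Let $\psi=\log(L/\widetilde L)$. Both transforms are bounded away from zero on bounded intervals. For the same range of $t$, it follows that
$$|\psi(t+1)-\psi(t)|\le C\varepsilon,\qquad|\psi(t+\xi)-\psi(t)+\log(\phi/\widetilde\phi)|\le C\varepsilon.$$
If $\Psi$ is an antiderivative of $\psi$, then
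$$\int_0^\xi\{\psi(t+1)-\psi(t)\}\,dt=\Psi(1+\xi)-\Psi(1)-\Psi(\xi)+\Psi(0)=\int_0^1\{\psi(t+\xi)-\psi(t)\}\,dt.$$
The left side is $O(\varepsilon)$, and the right side is $-\log(\phi/\widetilde\phi)+O(\varepsilon)$. The claim follows. ∎

### A.2 | A Construction for the Lower Bounds

Fix $\boldsymbol\beta\in\mathcal B$. Let $a_0$ and $\phi_0$ be the midpoints of $\mathcal A$ and $\Phi$. For a patient with covariates $\mathbf x$ and provider effect $a$, put
$$\mu^\circ=g^{-1}(a_0+\mathbf x^\top\boldsymbol\beta),\qquad\mu=g^{-1}(a+\mathbf x^\top\boldsymbol\beta),\qquad\nu=\mu^2+\phi V(\mu).$$
Give the outcome the values $0,\mu^\circ,B$ with respective probabilities
$$\frac{\nu-(\mu^\circ+B)\mu+\mu^\circ B}{\mu^\circ B},\qquad\frac{B\mu-\nu}{\mu^\circ(B-\mu^\circ)},\qquad\frac{\nu-\mu^\circ\mu}{B(B-\mu^\circ)}. \tag{A.1}$$
These sum to one and give first and second moments $\mu$ and $\nu$. By (C3), they are positive at $a=a_0$. By compactness, there is $h>0$ such that they are bounded below for all $a\in[a_0,a_0+h]\subset\mathcal A$, all $\mathbf x$, and all $\phi$. In Theorem 3.4 this is also uniform in $\xi$.

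The support does not depend on $a$ or $\phi$. Given a provider's covariates $X$, its outcome vector has $3^n$ possible values, whose probabilities we call the *cell probabilities*.

In the power model, put $\kappa_j=e^{(\xi-2)\mathbf x_j^\top\boldsymbol\beta}$. Each cell probability is a product over $j$ of affine functions of $(u,\,u^2+\kappa_jv)$, with bounded coefficients depending only on $X$. Expanding the product gives two facts.

- **(F1)** It is a combination of the $u^kv^l$ with $(k,l)\in T_{2n}$, and the coefficients have absolute sum at most $C^n$.
- **(F2)** It is a combination of the $u^kv^l$ with $(k,l)\in T_{2n-1}$ and the single function $F=\prod_j(u^2+\kappa_jv)$.

We use Le Cam's two-point bound. If two admissible models have dispersions $\phi_0,\phi_1$, and their data distributions are at total variation distance $\mathrm{TV}$, then
$$R_{m,n}\ge\tfrac12|\phi_1-\phi_0|(1-\mathrm{TV}). \tag{A.2}$$
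With all $a_i=a_0$, the Kullback–Leibler divergence under (A.1) is at most $CN(\phi_1-\phi_0)^2$. Pinsker's inequality and (A.2) give
$$R_{m,n}\ge cN^{-1/2}. \tag{A.3}$$

**Lemma A.5.** *Fix $n$. Let $f_1\equiv1,f_2,\dots,f_D$ be continuous functions of $(a,\phi,X)$. Suppose that every cell probability is a linear combination of them, with coefficients depending only on $X$. Suppose also that, for some $\delta_1,\dots,\delta_K\in[a_0,a_0+h]$, the matrix $A(\phi,X)=(f_d(\delta_k,\phi,X))_{d,k}$ has rank $D$ at $\phi=\phi_0$ for every $X$. Then $\inf_mR_{m,n}>0$.*

*Proof.* Let $\pi_0=(1/K,\dots,1/K)^\top$ and $A_j=A(\phi_j,X)$. Set
$$\pi_1(X)=\pi_0+A_1^\top(A_1A_1^\top)^{-1}(A_0-A_1)\pi_0.$$
Since $X$ ranges over a compact set, we can fix $\phi_1\ne\phi_0$ so that the inverse exists and every entry of $\pi_1(X)$ is at least $1/(2K)$, for all $X$. We have $A_1\pi_1=A_0\pi_0$, and the first row shows that $\pi_1$ sums to one.

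In model $j$, use dispersion $\phi_j$ and draw the effects from $\{\delta_k\}$ with weights $\pi_j$, independently given the covariates. The two data distributions coincide, so (A.2) applies with $\mathrm{TV}=0$. ∎

### A.3 | Proof of Theorem 3.1

Suppose that $V$ is not algebraic, and take $\boldsymbol\beta=\mathbf 0$. The cell probabilities are combinations of the functions $\mu^k\nu^l$ with $k+l\le n$. At $\phi_0$ these are linearly independent on $[a_0,a_0+h]$, since a relation would extend to $J$ by analyticity and make $V$ algebraic. There are therefore $K=(n+1)(n+2)/2$ points at which their evaluation matrix is nonsingular. Apply Lemma A.5.

Now suppose that $V$ is algebraic. By analyticity, an irreducible real polynomial $P(\mu,w)$, of degree $d$ say, vanishes on its graph. Take $n=2d(d+1)$, and let
$$\Gamma_\phi=\{(\mu,\mu^2+\phi V(\mu)):\mu\in J\}.$$
These arcs are disjoint for different $\phi$. We claim that probability measures $\Pi$ on $\Gamma_\phi$ and $\Pi'$ on $\Gamma_{\phi'}$ cannot share all moments of degree at most $n$ when $\theta=\phi'/\phi\ne1$.

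Suppose that they do. The polynomial $P(\mu,(\nu-\mu^2)/\phi)^2$ has degree at most $4d\le n$ and vanishes on $\Gamma_\phi$. Hence $P(\mu,\theta V(\mu))=0$ holds $\Pi'$-almost surely. Since $P$ is irreducible and $V>0$, it has both a term involving $w$ and a term free of $w$. Thus $P(\mu,w)$ and $P(\mu,\theta w)$ are irreducible and not proportional. By Bézout's theorem they have at most $d^2$ common zeros, so $\Pi'$ is supported on at most $d^2$ points.

The product of the squared distances to these points is a polynomial of degree at most $2d^2\le n$. Its integral under $\Pi'$ is zero, and hence so is its integral under $\Pi$. This contradicts the disjointness of the arcs and proves the claim. By weak compactness, for each $\varepsilon>0$ the two moment vectors are a positive distance apart, uniformly over $|\phi-\phi'|\ge\varepsilon$.

It remains to estimate the moments. Partition the unit ball into at most $C(\log m)^p$ cells of diameter at most $1/\log m$. Retain the providers whose $n$ covariate vectors lie in a single cell. By Jensen's inequality, each is retained with probability at least $c(\log m)^{-p(n-1)}$, so their number tends to infinity in probability.

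For a retained provider, $y_1\cdots y_k\,y_{k+1}^2\cdots y_{k+l}^2$ has bounded conditional variance and conditional mean $\mu_1^k\nu_1^l+o(1)$, uniformly. The averages of these statistics are thus uniformly within $o_P(1)$ of the moments of a measure on $\Gamma_\phi$. Choose $\widehat\phi$ whose arc carries the closest moment vector. It is uniformly consistent, and $\Phi$ is bounded, so $R_{m,n}\to0$. ∎

### A.4 | Proof of Theorem 3.2

*Upper bounds.* We have $v^q=\phi^qu^r$. It suffices to estimate the averages of $v_i^q$ and $u_i^r$, over a common set of providers, with expected error $O(m^{-1/2})$. Indeed, bound the denominator below by $(\min\mathcal U)^r$, project the ratio onto $\{\phi^q:\phi\in\Phi\}$, and take the $q$th root. The resulting error is at most a constant times the sum of the two errors.

If $n\ge\max(2q,r)$, average over $i>m/2$ the statistics
$$\prod_{j=1}^q\frac{(z_{2j-1}-z_{2j})^2}{\kappa_{2j-1}+\kappa_{2j}}\qquad\text{and}\qquad z_1\cdots z_r.$$
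By (2.3) and Lemma A.1, they have the required accuracy. This covers $\mathbf 0\in\mathcal B$, and also $\xi=2$.

If $\mathbf 0\notin\mathcal B$, $\xi\ne2$, and $n\ge n^*$, then $(0,q)$ and $(r,0)$ belong to $T_{2n-1}$. Use $\widehat M_{0q}$, $\widehat M_{r0}$, and Lemma A.2. In both cases, (A.3) gives the matching lower bound.

*Lower bound when $n\le\max(q,\lfloor r/2\rfloor)$.* We show that the functions in (F2) are linearly independent. For $n=1$ they are $1$, $u$, and $u^2+\kappa_1\phi u^\xi$, and this is clear.

Let $n\ge2$. If two distinct pairs in $T_{2n}$ have the same exponent $k+l\xi$, they differ by a multiple of $(r,-q)$. One then has $k\ge r$ and the other has $l\ge q$. Since $\max(r,2q)\ge2n$, the pairs must be $(r,0)$ and $(0,q)$, and one of them lies outside $T_{2n-1}$.

The monomials indexed by $T_{2n-1}$ therefore have distinct exponents. The function $F$ contains, with positive coefficients, all $n+1\ge3$ monomials with $k+2l=2n$. At least one of these has an exponent shared with no other pair in $T_{2n}$. This proves independence for every $X$.

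A nonzero combination of at most $K=(n+1)^2$ real powers of $u$ has at most $K-1$ positive zeros, by Descartes' rule of signs. Any $K$ distinct points of $[a_0,a_0+h]$ thus meet the rank condition of Lemma A.5.

*Lower bound when $\mathbf 0\in\mathcal B$ and $n<\max(2q,r)$.* A polynomial in $(\mu,v)$ that vanishes on an arc of $v=\phi_0\mu^{r/q}$ is divisible by $v^q-\phi_0^q\mu^r$. To see this, note that the remainder has degree less than $q$ in $v$, so its monomials have distinct exponents on the arc. Hence a nonzero polynomial in $(\mu,\nu)$ that vanishes on the corresponding arc is divisible by $(\nu-\mu^2)^q-\phi_0^q\mu^r$, which has degree $\max(2q,r)$.

The functions $\mu^k\nu^l$ with $k+l\le n$ are therefore independent. The first paragraph of Section A.3 completes the proof. ∎

### A.5 | Proof of Theorem 3.3

*Upper bound.* On $\mathcal E$, the true pair $(\phi,\pi)$ of Lemma A.2 fits the estimated moments to within $\eta$. The minimizing pair does so too, so the two moment arrays differ by at most $2\eta$. Lemmas A.2 and A.4 give
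$$E|\widehat\phi-\phi|\le e^{Cn^2}\big\{2Q_n(Cn)^{2n}m^{-1/2}+n^{-n^2}\big\}+Cn^4/m.$$
Enlarging $C$ gives the stated bound.

*Lower bound.* The first term is (A.3). For the second, let $K=(n+1)^2$ and
$$\delta_k=a_0+kh/K,\qquad k=0,\dots,K-1. \tag{A.4}$$
Identify a vector $\omega\in\mathbb R^K$ with the signed measure that gives mass $\omega_k$ to $e^{\delta_k}$. Then
$$L_\omega(t)=e^{a_0t}P_\omega(\zeta_t),\qquad P_\omega(\zeta)=\sum_k\omega_k\zeta^k,\qquad\zeta_t=e^{ht/K}. \tag{A.5}$$

Let $\pi_0$ be uniform, and let $\phi_1=\theta\phi_0$ with $\theta>1$. The set $\Lambda_{2n}$ has exactly $K$ points, so there is a unique $\omega$ with
$$P_\omega(\zeta_{k+l\xi})=(\theta^{-l}-1)P_{\pi_0}(\zeta_{k+l\xi}),\qquad(k,l)\in T_{2n}. \tag{A.6}$$
The right side is at most $n(\theta-1)C^n$ in absolute value. On $\Lambda_{2n}$, the $\zeta_t$ are bounded and $|\zeta_t-\zeta_{t'}|\ge(h/K)|t-t'|$. The sum of the absolute coefficients of a polynomial is submultiplicative. Lagrange's formula and Lemma A.3 therefore give
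$$\|\omega\|_1\le Kn(\theta-1)C^n\,\frac{(CK/h)^{K-1}}{e^{-Cn^2}Q_n^{-1}n^{n^2}}\le(\theta-1)e^{C'n^2}Q_nn^{n^2},$$
where we used $K^K=n^{2n^2}e^{O(n\log n)}$.

Choose $\theta-1=e^{-C''n^2}Q_n^{-1}n^{-n^2}$, with $C''$ so large that $\phi_1\in\Phi$ and $\|\omega\|_1\le1/(2K)$. The case $(k,l)=(0,0)$ of (A.6) gives $\sum_k\omega_k=0$. Thus $\pi_1=\pi_0+\omega$ is a probability vector, and
$$\phi_1^lL_{\pi_1}(k+l\xi)=\phi_0^lL_{\pi_0}(k+l\xi),\qquad(k,l)\in T_{2n}.$$
In model $j$, use dispersion $\phi_j$ and draw the effects independently from $\pi_j$. By (F1), the data distributions are identical. Apply (A.2). ∎

### A.6 | Proof of Corollary 3.1

If $\tau<\infty$, then $n^2\log n=(\tau^2/2+o(1))\log N$. Moreover, $n^2+\log Q_n=o(\log N)$ and $m=N^{1-o(1)}$. Substitute these relations into Theorem 3.3.

If $\tau=\infty$, put $n_0=\lceil\sqrt{\log N/\log\log N}\rceil$. Split each provider into $\lfloor n/n_0\rfloor$ blocks of size $n_0$, which gives at least $N/(2n_0)$ blocks. The upper bound allows arbitrary effects, so its proof applies with the blocks as providers. It yields risk at most $N^{-1/2+o(1)}$, and (A.3) gives the reverse inequality. ∎

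### A.7 | Proof of Theorem 3.4

*(a)* Condition as in (2.3). Uniformly over all parameters and all values of $\widehat{\boldsymbol\beta}$, we have $Ez_j\ge c$ and $Ez_j^2\le C$. A sufficiently large constant $A$ therefore satisfies $E(z_j/A-1)^2\le\rho^2$ and $|u/A-1|\le\rho$ for some $\rho<1$. Define
$$G=A^\xi\sum_{l=0}^n\binom\xi l\prod_{j\le l}(z_j/A-1).$$
The binomial coefficients are at most 2 in absolute value. The $l$th product has $L^2$ norm at most $\rho^l$, and its mean is within $Cl\rho^{l-1}\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|$ of $(u/A-1)^l$. By the binomial series, $G$ has bounded variance and
$$EG=u^\xi+O(\rho^n+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|).$$
The statistic $(z_1-z_2)^2/(\kappa_1+\kappa_2)$ has bounded variance and mean $\phi u^\xi+O(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|)$. Average both statistics over $i>m/2$ and take the truncated ratio, as in Section A.4. Lemma A.1 proves (a).

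*(b)* Put $\varepsilon=\xi-r/q$. Use (A.4) and (A.5) with $K=4nq+2$, and let $\pi_0$ be uniform. Let $t_j=j/q$ for $0\le j\le2nq$, and let $\ell_j$ be the Lagrange basis polynomials at the points $\zeta_{t_j}$. Define $\omega$ by
$$P_\omega(\zeta)=\sum_j\frac{KP_{\pi_0}(\zeta_{t_j})}{h\zeta_{t_j}}\,(\zeta-\zeta_{t_j})\,\ell_j(\zeta)^2.$$
This polynomial has degree at most $K-1$, and (A.5) gives
$$L_\omega(t_j)=0,\qquad L_\omega'(t_j)=L_{\pi_0}(t_j). \tag{A.7}$$
The absolute coefficients of $\ell_j$ sum to at most
$$\frac{(CqK/h)^{2nq}}{j!\,(2nq-j)!}\le(C'q)^{2nq}.$$
Consequently, $\|\omega\|_1\le(2q)^{Cnq}$.

Set $s=(2q)^{-C_1nq}$, $\pi_1=\pi_0+s\omega$, and $\phi_1=\phi_0e^{-s\varepsilon}$. For large $C_1$, we have $\phi_1\in\Phi$ and every entry of $\pi_1$ is at least $1/(2K)$. The entries sum to one because $L_\omega(0)=0$.

For $(k,l)\in T_{2n}$, the number $t=k+lr/q$ is one of the $t_j$. The difference between the moments of $u^kv^l$ in the two models is $\phi_0^lf(\varepsilon)$, where
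$$f(w)=(e^{-slw}-1)L_{\pi_0}(t+lw)+se^{-slw}L_\omega(t+lw).$$
By (A.7), $f(0)=f'(0)=0$. Between $0$ and $\varepsilon$, we have $|f''|\le s(2q)^{Cnq}$. The moments thus differ by at most $s\varepsilon^2(2q)^{Cnq}$, where $C$ does not depend on $C_1$.

There are $3^n$ cells, each with probability at least $c^n$. By (F1), the chi-squared divergence for one provider is at most $s^2\varepsilon^4(2q)^{Cnq}$. Since $m\varepsilon^4\le1$, a large $C_1$ makes the total Kullback–Leibler divergence at most $1/2$. Then $\mathrm{TV}\le1/2$, and (A.2) gives $R_{m,n}\ge cs|\varepsilon|$. ∎

### A.8 | Proof of Corollary 3.2

In every construction, the two models share $\boldsymbol\beta$ and the values $\delta_k$, and their outcomes lie in $[0,B]$. The values are fixed in Theorems 3.1 and 3.2, and have spacing $h/K$ in (A.4). The bound (A.3) uses a single group.

Given the covariates, memberships are independent, with all probabilities at least $1/(2K)$. By the Chernoff bound, some group has fewer than $m/(4K)$ providers with probability at most $Ke^{-m/(16K)}=o(1)$. On that event, replace the memberships by a fixed balanced assignment before generating the outcomes. This changes each data distribution by $o(1)$ in total variation, so (A.2) gives the same bounds up to a constant factor. ∎
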